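# Randomly stopped inner iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a symmetric positive definite system whose preconditioner is applied through inner iterations, and ask whether anything is gained by making the preconditioner vary on purpose. Let $\rho$ and $\sigma$ be the conjugate gradient convergence factors given by known spectral bounds for the outer and inner problems, and allow on average $m$ inner iterations per outer one. We study the worst case over all dimensions, in exact arithmetic, when the system matrix and its preconditioner are accessed through products. No deterministic method has an asymptotic convergence factor below $(\rho+\sigma^m)/(1+\rho\sigma^m)$, which exceeds $\rho$ by a term of order $\sigma^m$. We show that stopping the inner iterations at random, and feeding their residuals back into a short outer recurrence, reduces this excess to order $\sigma^{2m}$. We also show that no randomized method improves this order. Hence, as the required outer rate approaches that of exact preconditioning, randomization halves the inner work. The gain disappears if the inner iteration counts are fixed in advance, whatever else is random. When the preconditioned matrices commute, a finite $m$ removes the excess altogether.

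**Key words.** inner–outer iterations, variable preconditioning, randomized algorithms, lower bounds

**AMS subject classifications.** 65F10, 65F08, 65Y20, 68W20

## 1. Introduction

Suppose that the system

$$A\mathbf u=\mathbf b \tag{1.1}$$

is solved with a preconditioner $B$, and that systems with $B$ are in turn solved iteratively with a preconditioner $C$. All three matrices are symmetric and positive definite, and are scaled so that

$$B\le A\le\kappa B,\qquad C\le B\le\nu C, \tag{1.2}$$

where $\kappa,\nu>1$ are known. The corresponding convergence factors of the conjugate gradient (CG) method are

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \sigma=\frac{\sqrt\nu-1}{\sqrt\nu+1}.$$

This is the setting of Table 1 in Notay's study of flexible CG [14]. The table records both the outer and the total inner iteration counts as the inner tolerance $\varepsilon$ changes. The outer counts are predicted fairly well by the heuristic substitution

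$$\kappa\ \to\ \kappa\,\frac{1+\varepsilon}{1-\varepsilon}. \tag{1.3}$$

The same substitution is rigorous for a fixed preconditioner, namely $m$ inner Chebyshev iterations [10, 22]. There $\varepsilon=2\sigma^m/(1+\sigma^{2m})$, and the resulting CG factor is

$$\frac{\rho+\sigma^m}{1+\rho\sigma^m}. \tag{1.4}$$

In [14], as in [5, 6, 11], variation of the preconditioner is a perturbation whose harm has to be bounded. For the inexact Chebyshev method, Giladi, Golub, and Keller [4] found a constant tolerance to be best among slowly varying ones. We ask whether variation can help: *can any method beat (1.4) with the same numbers of outer and inner iterations, and by how much?*

It can, provided that the inner iteration counts are random. Let $\rho_{\rm ran}(m)$ be the best worst-case asymptotic factor of a randomized method that averages $m$ inner iterations per outer one; section 2 gives the precise definition. Our main result is that, for all $m\ge1$,

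$$\sigma^{2m}\ \le\ \frac{\rho_{\rm ran}(m)^2-\rho^2}{1-\rho^2}\ \le\ 16\,\sigma^{2m-\sqrt\nu-2}. \tag{1.5}$$

The ratio of the two bounds is independent of $m$ and $\kappa$, and tends to $16e^2$ as $\nu\to\infty$. The loss in (1.4) is of first order in the inner accuracy $\sigma^m$, and no deterministic method reduces it. The loss in (1.5) is of second order.

The algorithm is described in section 2 and analyzed in section 3. In section 4 we construct one problem that is hard for every way of interleaving inner and outer steps, which gives the lower bound in (1.5). We also prove there the deterministic bound needed for comparison. In section 5 we draw the consequences and show that neither lower bound survives if the preconditioned matrices commute, as the diagonal test matrices of [14] do. Section 6 concludes.

Several ingredients come from elsewhere. Unbiased random truncation is a standard device [17], applied to CG in [3, 16] and, in multilevel form, to costly gradients in [15]. Feeding past errors back through a filter is the principle of sigma–delta quantization [7] and of error feedback [19]. Accelerated methods for unbiased relative noise are given in [8, 21], but their bounds do not tend to the CG factor as the noise vanishes, so they cannot give (1.5). Separate counts for two oracles are studied, up to constant factors, in gradient sliding [12]. For a single matrix, deterministic lower bounds are found in [13] and randomized ones in [1, 2]. A sharp bound for flexible GMRES in terms of the inner tolerance appears in [9].

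**Notation.** We write $\|\mathbf v\|_A^2=(\mathbf v,A\mathbf v)$, and matrix inequalities refer to quadratic forms. The *relative error* of $\mathbf x$ is $\|\mathbf u-\mathbf x\|_A/\|\mathbf u\|_A$. A problem $(A,B,C,\mathbf b)$ of any dimension is *admissible* if (1.2) holds and $\mathbf b\ne0$. Arithmetic is exact. We use the relations $2/(1-\sigma)=\sqrt\nu+1$ and $\ln(1/\sigma)\ge2/\sqrt\nu$.

## 2. Cost model and algorithm

A *method* is given $\kappa$, $\nu$, $\mathbf b$, and $C$, and learns about $A$ and $B$ only through *steps*. At each step it submits at most $\ell$ vectors. An *inner step* returns their products with $B$, and an *outer step* returns their products with both $A$ and $B$. All other computation is free.

The vectors, the type of each step, and the output may be any measurable functions of the information obtained so far and, for a randomized method, of a random seed. The sequence of step types is the *schedule*. The model thus includes flexible CG with any truncation and any inner stopping test, as well as warm starts and recycling of inner Krylov spaces. The integer $\ell$ is fixed and does not affect the results; our algorithms use $\ell=1$.

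For real $m\ge1$, a method has *budget* $(N,m)$ if it never makes more than $mN$ steps, of which at most $N$ are outer. Let $\delta_{\rm ran}(N,m)$ be the infimum of those $\delta$ for which some randomized method with this budget has, on every admissible problem, relative error at most $\delta$ with probability at least $1/2$. Set

$$\rho_{\rm ran}(m)=\limsup_{N\to\infty}\ \delta_{\rm ran}(N,m)^{1/N}.$$

Define $\rho_{\rm det}(m)$ in the same way with deterministic methods.

We first describe the inner solver. Let $\mathbf x_0=0,\mathbf x_1,\dots$ be the Chebyshev iterates for $B\mathbf x=\mathbf s$ preconditioned by $C$. Computing $\mathbf x_1,\dots,\mathbf x_k$ takes $k$ solves with $C$ and $k-1$ products with $B$, and

$$\|B^{-1}\mathbf s-\mathbf x_k\|_B\le2\sigma^k\|B^{-1}\mathbf s\|_B. \tag{2.1}$$

The error analysis uses only (2.1), so it applies to inner CG iterates as well.

Any $m\ge1/(1-\sigma)$ can be written as $m=m_0+q/(1-\sigma)$ with an integer $m_0\ge1$ and $\sigma\le q<1$. Let $K$ be a random integer with

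$$q_k=\mathbb P(K\ge k)=\begin{cases}1,&k\le m_0,\\ q\,\sigma^{k-m_0-1},&k>m_0.\end{cases}$$

Then $\mathbb EK=m$. We stop after $K$ iterations and return

$$\mathcal B(\mathbf s)=\sum_{k=1}^K\frac{\mathbf x_k-\mathbf x_{k-1}}{q_k}. \tag{2.2}$$

**Lemma 2.1.** *For every $\mathbf s$, the mapping (2.2) satisfies*

$$\mathbb E\,\mathcal B(\mathbf s)=B^{-1}\mathbf s,\qquad \mathbb E\|\mathcal B(\mathbf s)-B^{-1}\mathbf s\|_B^2\le\varepsilon^2\|B^{-1}\mathbf s\|_B^2 \tag{2.3}$$

*with $\varepsilon^2=4\sigma^{2m-\sqrt\nu-2}$.*

*Proof.* Let $Z_k=\mathbf 1_{K\ge k}/q_k$, so that $Z_0=1$. Summation by parts gives

$$B^{-1}\mathbf s-\mathcal B(\mathbf s)=\sum_{k\ge0}(Z_k-Z_{k+1})(B^{-1}\mathbf s-\mathbf x_k).$$

We have $\mathbb EZ_k=1$ and $\mathbb EZ_jZ_k=1/q_{\min(j,k)}$. Hence the differences $Z_k-Z_{k+1}$ are centered and uncorrelated, with variances $1/q_{k+1}-1/q_k$. Moreover,

$$\sum_{k\ge0}4\sigma^{2k}\Big(\frac1{q_{k+1}}-\frac1{q_k}\Big)=4\sigma^{2m_0}\Big(\frac{1+\sigma}q-1\Big)\le4\sigma^{2m_0-1}.$$

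By (2.1), the series converges in mean square, has mean zero, and has second moment at most $4\sigma^{2m_0-1}\|B^{-1}\mathbf s\|_B^2$. Finally, $2m_0>2m-\sqrt\nu-1$. ∎

The inequality in (2.3) is assumption (3.4) of [14] in mean square. The outer iteration below is designed for any mapping that satisfies (2.3) with $0<\varepsilon<1/2$.

**Algorithm 2.1.**

- *Parameters*

$$\theta=\sqrt{\rho^2+4\varepsilon^2(1-\rho^2)},\qquad \mu_\pm=\frac{\theta^2\pm\rho}{1\pm\rho},\qquad \alpha_0=\frac{2(\mu_+-\mu_-)}{\kappa-1},\qquad \alpha_1=\frac{\mu_-^2-\mu_+^2}{\kappa-1}.$$

- *Initialization*

$$\mathbf u_0=0,\qquad \mathbf r_0=\mathbf b,\qquad \mathbf r_{-1}=\mathbf d_{-1}=\mathbf h_{-1}=\mathbf h_{-2}=0.$$

- *Iteration* ($i=0,1,\dots$), with independent copies $\mathcal B_i$ of $\mathcal B$

$$\begin{aligned}
\mathbf s_i&=\alpha_0\mathbf r_i+\alpha_1\mathbf r_{i-1}+(\mu_++\mu_--\theta^2)\,\mathbf h_{i-1}-\mu_+\mu_-\,\mathbf h_{i-2}\\
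\mathbf w_i&=\mathcal B_i(\mathbf s_i)\\
\mathbf h_i&=\theta^2\mathbf h_{i-1}+\mathbf s_i-B\mathbf w_i\\
\mathbf d_i&=\theta^2\mathbf d_{i-1}+\mathbf w_i\\
\mathbf u_{i+1}&=\mathbf u_i+\mathbf d_i\\
\mathbf r_{i+1}&=\mathbf r_i-A\mathbf d_i
\end{aligned}$$

With (2.2), iteration $i$ consists of $K_i-1$ inner steps and one outer step on $\mathbf w_i$, since $A\mathbf d_i=\theta^2A\mathbf d_{i-1}+A\mathbf w_i$. The number of steps therefore equals the number of inner iterations.

For $\varepsilon=0$ the algorithm is the optimal second order Richardson method. That method has double characteristic roots at both ends of the spectrum, which amplify perturbations. The vectors $\mathbf h_i$ accumulate the inner residuals and return them in a combination that cancels this amplification.

## 3. Convergence analysis

We analyze the recurrence through its transfer functions, as is done for unperturbed momentum methods in [20]. The parameters are chosen so that one of these functions has positive real part. Its mean square is then controlled by its value at the origin.

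**Theorem 3.1.** *Let $B\le A\le\kappa B$, and let $\mathcal B$ satisfy (2.3) with $0<\varepsilon<1/2$. Then Algorithm 2.1 satisfies*

$$\mathbb E\|\mathbf u-\mathbf u_i\|_A^2\le\Gamma\,\big(\rho^2+4\varepsilon^2(1-\rho^2)\big)^i\,\|\mathbf u\|_A^2,\qquad i\ge0, \tag{3.1}$$

*where $\Gamma$ depends only on $\kappa$ and $\varepsilon$.*

*Proof.* Introduce the polynomials

$$X=1-\theta^2z,\qquad Y=1-z,\qquad F_\pm=1-\mu_\pm z=\frac{X\pm\rho Y}{1\pm\rho},\qquad \alpha=\alpha_0+\alpha_1z.$$

Since $\kappa=(1+\rho)^2/(1-\rho)^2$, they satisfy

$$\kappa F_+^2-F_-^2=(\kappa-1)XY,\qquad F_-^2-F_+^2=(\kappa-1)z\alpha.$$

For $\lambda\in[1,\kappa]$ and $\omega=(\lambda-1)/(\kappa-1)\in[0,1]$, it follows that

$$\chi:=XY+\lambda z\alpha=(1-\omega)F_+^2+\omega F_-^2.$$

The identity $|X|^2-\theta^2|Y|^2=(1-\theta^2)(1-\theta^2|z|^2)$ gives

$$\operatorname{Re}(F_-\overline{F_+})=\frac{|X|^2-\rho^2|Y|^2}{1-\rho^2}=4\varepsilon^2|Y|^2+(1-4\varepsilon^2)(1-\theta^2|z|^2). \tag{3.2}$$

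This is positive on the closed disk $|z|\le1/\theta$. Hence $F_\pm$ have no zeros there, so $|\mu_\pm|<\theta$ and $|F_\pm|<2$ on the disk. Consequently

$$\operatorname{Re}\frac{\chi}{F_+F_-}=\operatorname{Re}(F_-\overline{F_+})\Big(\frac{1-\omega}{|F_-|^2}+\frac{\omega}{|F_+|^2}\Big)\ge\frac14\operatorname{Re}(F_-\overline{F_+})>0.$$

Thus $\chi$ has no zeros on the disk either. By (3.2), the function $H=F_+F_-/\chi$ satisfies there

$$\operatorname{Re}H=|H|^2\operatorname{Re}(1/H)\ge\varepsilon^2|YH|^2.$$

For $f=\sum f_kz^k$, let $\|f\|_\theta^2=\sum\theta^{-2k}|f_k|^2$, which is the mean of $|f|^2$ on $|z|=1/\theta$. The mean of $\operatorname{Re}H$ on this circle is $H(0)=1$, so $\|YH\|_\theta^2\le\varepsilon^{-2}$. Therefore $G=1-YH$ satisfies

$$G(0)=0,\qquad \|G\|_\theta^2\le\varepsilon^{-2}-1\quad\text{for all }\lambda\in[1,\kappa]. \tag{3.3}$$

Now set $\mathbf e_i=\mathbf u-\mathbf u_i$, $\mathbf y_i=B^{-1}\mathbf s_i$, and $\mathbf t_i=\mathbf y_i-\mathbf w_i$. Write $\mathbf e=\sum_{i\ge0}\mathbf e_iz^i$, and similarly for the other sequences. In terms of these formal series, the algorithm gives $X\mathbf h=B\mathbf t$ and

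$$z\mathbf w=X\mathbf u-XY\mathbf e,\qquad \mathbf w=\alpha B^{-1}A\,\mathbf e-\frac{F_+F_-}{X}\,\mathbf t,$$

where $\mathbf u$ is the solution of (1.1). Solving these equations yields

$$\mathbf e=\frac X\chi\,\mathbf u+\frac{zH}X\,\mathbf t,\qquad \mathbf y=\frac{\lambda\alpha X}{\chi}\,\mathbf u+G\,\mathbf t, \tag{3.4}$$

with $\lambda$ replaced by the $B$-self-adjoint matrix $B^{-1}A$. The functions $X/\chi$, $zH/X$, and $\lambda\alpha X/\chi$ are analytic on the closed disk and jointly continuous in $(z,\lambda)$. Their squared norms are therefore bounded on $[1,\kappa]$ by some $\Gamma_0=\Gamma_0(\kappa,\varepsilon)$.

By (2.3) and induction, all the vectors have finite second moments, each $\mathbf t_i$ has mean zero given the past, and $\mathbb E\|\mathbf t_i\|_B^2\le\varepsilon^2\,\mathbb E\|\mathbf y_i\|_B^2$. All cross terms thus vanish when we take expected squared norms of the coefficients in (3.4).

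Let $S_k=\sum_{i\le k}\theta^{-2i}\,\mathbb E\|\mathbf y_i\|_B^2$. Expanding in eigenvectors of $B^{-1}A$ and using (3.3), we obtain

$$S_k\le\Gamma_0\|\mathbf u\|_B^2+(\varepsilon^{-2}-1)\,\varepsilon^2S_k.$$

Hence $\varepsilon^2S_k\le\Gamma_0\|\mathbf u\|_B^2$ for all $k$. The first equation in (3.4) now gives

$$\sum_{i\ge0}\theta^{-2i}\,\mathbb E\|\mathbf e_i\|_B^2\le(\Gamma_0+\Gamma_0^2)\|\mathbf u\|_B^2,$$

and (3.1) follows with $\Gamma=\kappa(\Gamma_0+\Gamma_0^2)$. ∎

For large $\kappa$, (3.1) corresponds to the substitution $\kappa\to\kappa/(1-4\varepsilon^2)^2$. In contrast with (1.3), there is no term of first order in $\varepsilon$.

## 4. Lower bounds

### 4.1. From subspaces to arbitrary methods

Consider an admissible problem $(\hat A,\hat B,I,\hat{\mathbf b})$ with solution $\hat{\mathbf u}$. Given a schedule, start from $\mathcal K_0=\operatorname{span}\{\hat{\mathbf b}\}$ and set

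$$\mathcal K_k=\begin{cases}\mathcal K_{k-1}+\hat B\mathcal K_{k-1}&\text{if step $k$ is inner},\\ \mathcal K_{k-1}+\hat B\mathcal K_{k-1}+\hat A\mathcal K_{k-1}&\text{if step $k$ is outer}.\end{cases}$$

We call the last of these spaces the *reachable space* of the schedule. The next lemma shows that it is enough to bound the error on such spaces. Random rotation with high multiplicities is the idea behind the block Krylov reduction of [1]. We give a direct proof for two matrices and adaptive schedules.

**Lemma 4.1.** *Consider a randomized method making at most $M$ steps. Suppose that, for every schedule it can follow, all vectors in the reachable space have relative error at least $\delta$ for $(\hat A,\hat B,I,\hat{\mathbf b})$. Then for every $\eta\in(0,1)$ there is an admissible problem on which the squared relative error of the method is at least $(1-\eta)\delta^2$ with probability at least $1-\eta$.*

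*Proof.* Let $\hat n$ be the order of $\hat A$, let $L=\ell M+1$, and take an integer $d\ge\hat nL/\eta^2$. On the space of $\hat n\times d$ matrices, define

$$A_0V=\hat AV,\qquad B_0V=\hat BV,\qquad \mathbf b_0=\hat{\mathbf b}\,\mathbf a^T,$$

where $\mathbf a\in\mathbb R^d$ is a fixed unit vector. Let $O$ be a uniformly distributed orthogonal transformation of this space. Run the method on the admissible problem $(OA_0O^T,OB_0O^T,I,O\mathbf b_0)$. Call $O^T\mathbf v$ the *hidden form* of a vector $\mathbf v$.

Fix the seed and reveal $O$ progressively. First reveal $O\mathbf b_0$. At each step, reveal the hidden forms of the submitted vectors, and then the answers, whose hidden forms are by then known. Treat the output as a last submitted vector.

At every stage, $O$ is known on the span $\mathcal V$ of the hidden forms met so far. Each revelation applies $O$ or $O^T$ to a vector determined by the past. By invariance of the uniform distribution, $O$ therefore remains conditionally uniform among the orthogonal maps with the known restriction to $\mathcal V$.

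In particular, the component in $\mathcal V^\perp$ of the hidden form of a newly submitted vector has known length and uniform direction. We may generate that direction by projecting a fresh standard Gaussian matrix on $\mathcal V^\perp$. The process can thus be realized with independent Gaussian matrices $G_1,\dots,G_L$, in such a way that the $j$th submitted vector has its hidden form in $\mathcal V+\operatorname{span}\{G_j\}$.

Let $P$ be the orthogonal projector of $\mathbb R^d$ on the span of all rows of $G_1,\dots,G_L$, and let $\mathbf z=\mathbf a-P\mathbf a$. Rotation invariance gives $\mathbb E\|P\mathbf a\|^2\le\hat nL/d\le\eta^2$. Hence $\|\mathbf z\|^2\ge1-\eta$ with probability at least $1-\eta$.

On this event, consider the map $\Phi V=V\mathbf z/\|\mathbf z\|$. It annihilates every $G_j$ and satisfies

$$\Phi A_0=\hat A\Phi,\qquad \Phi B_0=\hat B\Phi,\qquad \Phi\mathbf b_0=\|\mathbf z\|\,\hat{\mathbf b}.$$

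By induction, $\Phi\mathcal V\subset\mathcal K_k$ after step $k$, for the schedule actually followed. So $\Phi$ sends the hidden form of the output into the reachable space. It sends the hidden solution $\hat{\mathbf u}\mathbf a^T$, whose energy norm is $\|\hat{\mathbf u}\|_{\hat A}$, to $\|\mathbf z\|\hat{\mathbf u}$. Since $\|\Phi V\|_{\hat A}\le\|V\|_{A_0}$, the relative error is at least $\|\mathbf z\|\delta$.

Averaging over the seed and applying Fubini's theorem gives a fixed $O$ with the stated property. ∎

### 4.2. A problem that is hard for every schedule

When the schedule is random, the problem cannot be tailored to it. We therefore place the unknowns on a binary tree. One kind of edge can be crossed by any step, the other only by an outer step, and the solution is spread over all branches.

**Theorem 4.2.** *For every randomized method with budget $(N,m)$ and every $\eta\in(0,1)$, there is an admissible problem on which, with probability at least $1-\eta$, the output $\mathbf x$ satisfies*

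$$\frac{\|\mathbf u-\mathbf x\|_A^2}{\|\mathbf u\|_A^2}\ge(1-\eta)(1-\rho^2)\big(\rho^2+(1-\rho^2)\sigma^{2m}\big)^{N+1}. \tag{4.1}$$

*Proof.* Let $\mathcal T$ be the set of finite words in the letters $0$ and $1$, including the empty word $\emptyset$. On $\ell^2(\mathcal T)$, with standard basis $\{\mathbf e_w\}$, define the isometries $U\mathbf e_w=\mathbf e_{w0}$ and $S\mathbf e_w=\mathbf e_{w1}$. Put $\gamma=\sqrt{1-\sigma^2}$ and

$$D=I-\sigma U^T,\qquad W=\gamma\sum_{k\ge0}\sigma^kU^kS,\qquad \mathbf f=\gamma\sum_{k\ge0}\sigma^kU^k\mathbf e_\emptyset.$$

The isometries $U^kS$ have mutually orthogonal ranges, all orthogonal to $\mathbf f$. Hence $W^TW=I$ and $W^T\mathbf f=0$. Also $\|\mathbf f\|=1$, $D^TW=\gamma S$, and $D^T\mathbf f=\gamma\mathbf e_\emptyset$. With $R=(I-\rho W)D$, set

$$\hat B=D^TD,\qquad \hat A=R^TR=(1+\rho^2)\hat B-\rho\gamma\,(SD+D^TS^T),\qquad \hat{\mathbf b}=R^T\mathbf f=\gamma\mathbf e_\emptyset. \tag{4.2}$$

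Then

$$(1-\sigma)^2I\le\hat B\le(1+\sigma)^2I,\qquad (1-\rho)^2\hat B\le\hat A\le(1+\rho)^2\hat B.$$

This is (1.2) up to scalar factors, which affect neither reachable spaces nor relative errors. The solution satisfies $R\hat{\mathbf u}=\mathbf f$, so $\|\hat{\mathbf u}\|_{\hat A}=1$.

If a set $\mathcal F\subset\mathcal T$ contains all prefixes of its words, then $D$ and $S^T$ map $\ell^2(\mathcal F)$ into itself. By (4.2), $\hat B$ maps it into $\ell^2(\mathcal F\cup\mathcal F0)$, and $\hat A$ maps it into $\ell^2(\mathcal F\cup\mathcal F0\cup\mathcal F1)$. Both enlarged sets again contain all their prefixes. Fix a schedule within the budget, and let $\mathcal F$ be the finite set obtained from $\{\emptyset\}$ by the corresponding enlargements. The reachable space lies in $\ell^2(\mathcal F)$.

Take $\mathbf x\in\ell^2(\mathcal F)$ and let $\mathbf y=D\mathbf x\in\ell^2(\mathcal F)$. Then

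$$\|\hat{\mathbf u}-\mathbf x\|_{\hat A}=\|\mathbf f+\rho W\mathbf y-\mathbf y\|.$$

We express this norm as an average over branches. Every word has a unique form

$$[k_0,\dots,k_j]=0^{k_0}1\,0^{k_1}1\cdots1\,0^{k_j},\qquad j\ge0.$$

Let $k_0,k_1,\dots$ be independent random integers, each taking the value $k\ge0$ with probability $\gamma^2\sigma^{2k}$. Define

$$\xi_{-1}=\frac1\rho,\qquad \xi_j=\frac{y_{[k_0,\dots,k_j]}}{\gamma^{j+1}\sigma^{k_0+\dots+k_j}}.$$

The entry of $\mathbf f+\rho W\mathbf y-\mathbf y$ at $[k_0,\dots,k_j]$ is $\gamma^{j+1}\sigma^{k_0+\dots+k_j}(\rho\xi_{j-1}-\xi_j)$. Therefore

$$\|\hat{\mathbf u}-\mathbf x\|_{\hat A}^2=\mathbb E\sum_{j\ge0}(\rho\xi_{j-1}-\xi_j)^2.$$

Let $J$ be the first $j$ with $[k_0,\dots,k_j]\notin\mathcal F$. Since $\xi_J=0$,

$$\sum_{j=0}^J\rho^{J-j}(\rho\xi_{j-1}-\xi_j)=\rho^J.$$

The Cauchy–Schwarz inequality then gives

$$\|\hat{\mathbf u}-\mathbf x\|_{\hat A}^2\ge(1-\rho^2)\,\mathbb E\rho^{2J}. \tag{4.3}$$

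To compute this expectation, note that the infinite word $0^{k_0}10^{k_1}1\cdots$ has independent letters, each equal to $0$ with probability $\sigma^2$. Mark its longest prefix in the current set. An outer step moves the marker past the next letter. An inner step does so only if that letter is $0$. If we append one outer step to the schedule, $J$ is exactly the number of $1$'s passed by the marker.

Cut the extended schedule after each outer step. This gives at most $N+1$ periods, whose lengths $m_j$ sum to at most $mN+1\le m(N+1)$. During period $j$, the marker passes no $1$ if the next $m_j$ letters are all $0$, and passes exactly one otherwise. At the end of a period every letter inspected has been passed, so the periods are independent. Thus

$$\mathbb E\rho^{2J}=\prod_j\big(\rho^2+(1-\rho^2)\sigma^{2m_j}\big)\ge\big(\rho^2+(1-\rho^2)\sigma^{2m}\big)^{N+1}. \tag{4.4}$$

For the inequality, add periods of length zero until there are $N+1$, and use that $t\mapsto\ln(\rho^2+(1-\rho^2)\sigma^{2t})$ is convex and decreasing.

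Finally, take the principal submatrices of $\hat A$ and $\hat B$ on the words of length at most $h$, where $h\ge mN$. This preserves the spectral bounds and the support properties. The new solution $\hat{\mathbf u}_h$ is the $\hat A$-orthogonal projection of $\hat{\mathbf u}$. Hence $\|\hat{\mathbf u}_h\|_{\hat A}\le1$ and

$$\|\hat{\mathbf u}_h-\mathbf x\|_{\hat A}^2=\|\hat{\mathbf u}-\mathbf x\|_{\hat A}^2-\|\hat{\mathbf u}-\hat{\mathbf u}_h\|_{\hat A}^2.$$

The last term does not depend on the schedule and tends to zero as $h\to\infty$. For large $h$, (4.3), (4.4), and Lemma 4.1 with $\eta/2$ give (4.1). ∎

### 4.3. Predictable schedules

To attribute the gain in Theorem 3.1 to the random stopping, we need a bound for methods whose schedule can be predicted. The hard problem is then a chain with extra links between the positions of successive outer steps. For deterministic methods we combine it with the classical resisting oracle argument [13].

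**Proposition 4.3.** *Consider a method with budget $(N,m)$, and let*

$$\delta=\Big(\frac{\rho+\sigma^m}{1+\rho\sigma^m}\Big)^{N+1}.$$

*If the method is deterministic, its relative error is at least $\delta$ on some admissible problem. If it is randomized but always follows the same schedule, the conclusion of Lemma 4.1 holds with this $\delta$.*

*Proof.* For $a>0$, let

$$Q_a(s,t)=\tfrac12\tanh(a/2)\,(s+t)^2+\tfrac12\coth(a/2)\,(s-t)^2.$$

This is the minimum of $\int_0^a(\phi'^2+\phi^2)$ over functions with end values $s$ and $t$. Consequently

$$\min_t\,\big(Q_a(s,t)+Q_{a'}(t,s')\big)=Q_{a+a'}(s,s'). \tag{4.5}$$

Let $g=\ln(1/\sigma)$, so that $\coth^2(g/2)=\nu$. Consider a schedule of $L-1$ steps whose outer steps are $k_1<\dots<k_{p-1}$. Put $k_0=0$, $k_p=L$, and $m_j=k_j-k_{j-1}$. Define quadratic forms in $x_0,\dots,x_L$ by

$$\hat C=\tanh(g/2)\sum_{k=1}^L(x_{k-1}^2+x_k^2),\qquad \hat B=\sum_{k=1}^LQ_g(x_{k-1},x_k),$$

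$$\hat A=\hat B+\frac{\kappa-1}2\sum_{j=1}^p\coth(m_jg/2)\,(x_{k_j}-x_{k_{j-1}})^2.$$

Termwise comparison gives $\hat C\le\hat B\le\nu\hat C$. By (4.5), the part of $\hat B$ between $k_{j-1}$ and $k_j$ is at least $Q_{m_jg}(x_{k_{j-1}},x_{k_j})$. Hence $\hat B\le\hat A\le\kappa\hat B$.

Minimizing the corresponding part of $\hat A$ over its interior unknowns leaves $\sqrt\kappa\,Q_{\psi(m_j)}$, where

$$\tanh(\psi(t)/2)=\kappa^{-1/2}\tanh(tg/2),\quad\text{that is,}\quad e^{-\psi(t)}=\frac{\rho+\sigma^t}{1+\rho\sigma^t}.$$

By (4.5), the Schur complement of $\hat A$ on $(x_0,x_L)$ is $\sqrt\kappa\,Q_\Lambda$ with $\Lambda=\sum_j\psi(m_j)$. Inverting it, we find that $E=\hat A^{-1}$ has the entries

$$E_{00}=E_{LL}=\frac{\coth\Lambda}{\sqrt\kappa},\qquad E_{0L}=\frac1{\sqrt\kappa\sinh\Lambda}.$$

Take the coordinate vector of $x_0$ as right-hand side. By the Cauchy–Schwarz inequality, every vector with $x_L=0$ has relative error at least

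$$E_{0L}/\sqrt{E_{00}E_{LL}}=1/\cosh\Lambda\ge e^{-\Lambda}.$$

With $T=\tanh(tg/2)$, the derivative $\psi'(t)=g\kappa^{-1/2}(1-T^2)/(1-T^2/\kappa)$ is positive and decreasing, and $\psi(0)=0$. Since $p\le N+1$ and $L\le m(N+1)$, concavity gives $\Lambda\le(N+1)\psi(m)$. Thus $e^{-\Lambda}\ge\delta$.

Rescale the unknowns so that $\hat C=I$. For $k<L$, the columns $0,\dots,k-1$ of $\hat B$ vanish below row $k$ and do not depend on the schedule after step $k$. The same holds for $\hat A$ if step $k$ is outer. In particular, the reachable space lies in $\{x_L=0\}$, and Lemma 4.1 proves the second assertion.

For a deterministic method, work in dimension at least $(\ell+1)mN+3$, with $C=I$ and a unit vector $\mathbf b=\mathbf v_0$. At step $k$, choose a unit vector $\mathbf v_k$ orthogonal to $\mathbf v_0,\dots,\mathbf v_{k-1}$ and to everything submitted up to and including that step. When the method stops after $L-1$ steps, choose $\mathbf v_L$ in the same way and also orthogonal to the output. With $V=(\mathbf v_0,\dots,\mathbf v_L)$, let

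$$A=I+V(\hat A-I)V^T,\qquad B=I+V(\hat B-I)V^T.$$

If $\mathbf y$ is submitted at step $k$, then $V^T\mathbf y$ is supported on $0,\dots,k-1$. The answer therefore depends only on $\mathbf y$, on $\mathbf v_0,\dots,\mathbf v_k$, and on the schedule up to step $k$, so it can be given at that step. The resulting problem is admissible and consistent with all answers. The output is orthogonal to $\mathbf v_L$, so its relative error is at least $\delta$. ∎

Thus $\rho_{\rm det}(m)$ is at least (1.4). For integer $m$, CG with the Chebyshev preconditioner gives equality.

## 5. Comparison of the rates

### 5.1. General matrices

We now combine the preceding results.

**Theorem 5.1.** *For all $\kappa,\nu>1$ and $m\ge1$, the bounds (1.5) hold. Moreover, $\rho_{\rm ran}(m)<\rho_{\rm det}(m)$ whenever*

$$m\ge2+\sqrt\nu\,\Big(1+\frac12\ln\frac{16}\rho\Big). \tag{5.1}$$

*Proof.* The lower bound follows from Theorem 4.2 with $\eta=1/4$.

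Let $c=16\sigma^{2m-\sqrt\nu-2}$. If $c\ge1$, returning zero proves the upper bound. Otherwise $m>1/(1-\sigma)$, and Lemma 2.1 and Theorem 3.1 apply with $4\varepsilon^2=c$.

To respect the budget, draw $K_0,\dots,K_{N-1}$ beforehand, and redraw them all until their sum is at most $mN$. By the central limit theorem, a draw is accepted with probability at least $1/3$ for large $N$. Conditioning on acceptance thus multiplies the bound (3.1) by at most $3$. By Markov's inequality, the squared relative error is at most $6\Gamma\theta^{2N}$ with probability at least $1/2$. This proves the upper bound.

Under (5.1) we have $\sigma^{m-\sqrt\nu-2}\le\rho/16$. Hence $t=\rho\sigma^m$ satisfies $c\le t\le1/16$. Proposition 4.3 then gives

$$\frac{1-\rho_{\rm det}(m)^2}{1-\rho^2}\le\frac{1-\sigma^{2m}}{(1+t)^2}<1-t\le1-c\le\frac{1-\rho_{\rm ran}(m)^2}{1-\rho^2}.\qquad∎$$

The theorem can also be read as a statement about inner work. Prescribe an outer factor $\theta\in(\rho,1)$ and set

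$$m_{\rm ran}=\frac1{2\ln(1/\sigma)}\ln\frac{1-\rho^2}{\theta^2-\rho^2},\qquad m_{\rm det}=\frac1{\ln(1/\sigma)}\ln\frac{1-\rho\theta}{\theta-\rho}.$$

Deterministic methods need $m\ge m_{\rm det}$. Randomized methods need $m\ge m_{\rm ran}$, and

$$m\ge m_{\rm ran}+(\tfrac12+\ln2)\sqrt\nu+1$$

is enough. Algorithm 2.1 is therefore optimal to within $1.2\sqrt\nu+1$ inner iterations per outer one, uniformly in $\kappa$ and $\theta$. For fixed $\kappa$ and $\nu$, we have $m_{\rm ran}\to\infty$ and $m_{\rm ran}/m_{\rm det}\to1/2$ as $\theta\to\rho$.

Table 1 evaluates these formulas; it does not report experiments. For large condition numbers, the proved gain sets in when the outer count is to stay within a few percent of its ideal value.

**Table 1.** *Values of $m/\sqrt\nu$ for which the asymptotic outer count is $1+\eta$ times that of exact preconditioning, in the limit of large $\kappa$ and $\nu$.*

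| $\eta$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ | $10^{-6}$ |
|---|---|---|---|---|---|
| Deterministic, necessary and sufficient | 1.52 | 2.65 | 3.80 | 4.95 | 7.25 |
| Randomized, sufficient | 1.79 | 2.35 | 2.92 | 3.50 | 4.65 |
| Randomized, necessary | 0.60 | 1.15 | 1.73 | 2.30 | 3.45 |

### 5.2. Commuting matrices

With exact preconditioning, diagonal matrices exhibit the worst case of CG. For inner–outer methods this is no longer so. The proof rests on approximating a constant by polynomials with a zero of high order at the origin, in the spirit of the theory of incomplete polynomials [18]. Let

$$\tau=\frac{\rho+\sigma}{1+\rho\sigma}=\frac{\sqrt{\kappa\nu}-1}{\sqrt{\kappa\nu}+1}$$

be the CG factor for $A$ preconditioned directly by $C$.

**Lemma 5.2.** *For all integers $j,L\ge1$, there is a real polynomial $\pi_j$ of degree at most $L$ such that $y^j$ divides $1-\pi_j(y)$ and $|\pi_j|\le8\sqrt j\,\rho^{1-j}\tau^L$ on $[1,\nu]$.*

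*Proof.* Put $\delta=\rho^{1-j}\tau^L$. If $8\sqrt j\,\delta\ge1$, take $\pi_j=1$. Otherwise, let

$$y(z)=\frac{(1+\sigma)^2z}{(1+\sigma z)(z+\sigma)},\qquad \Theta(z)=\Big(\frac{z+\sigma}{1+\sigma z}\Big)^L.$$

The map $y$ has degree two, is invariant under $z\to1/z$, and sends the unit circle onto $[1,\nu]$. Also $\Theta(1/z)=1/\Theta(z)$, and $|\Theta|=1$ on the unit circle.

Write $\|\cdot\|$ for the Euclidean norm of the Taylor coefficients, and $[\,\cdot\,]_j$ for truncation to degree less than $j$. Since $|\Theta|\le\tau^L$ on $|z|=\rho$, Parseval's identity gives $\|[\Theta]_j\|\le\delta$. The absolute values of the coefficients of $[\Theta]_j$ thus sum to at most $\sqrt j\,\delta$.

For a real polynomial $g$ of degree less than $j$, split

$$\Theta(z)g(1/z)=g_+(z)+g_-(1/z),$$

where $g_-(1/z)$ is the principal part at $0$. Then $\deg g_-<j$ and $\|g_+\|^2+\|g_-\|^2=\|g\|^2$. The only possible pole of $g_+$ on the Riemann sphere is $-1/\sigma$, of order at most $L$. Hence

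$$\Pi(z)=g_+(z)+g_+(1/z)=g_+(z)-g_-(z)+g(z)/\Theta(z)$$

is a real polynomial in $y$ of degree at most $L$.

Since $y$ has a simple zero at $0$ and $\Theta(0)\ne0$, the divisibility condition for $\Pi$ is equivalent to

$$g+[\Theta\,(g_+-g_-)]_j=[\Theta]_j.$$

The second term is a linear map of $g$ with norm at most $\sqrt{2j}\,\delta<1/2$. So there is a solution with $\|g\|\le2\delta$. On the unit circle, $|g_+|\le2\sqrt j\,\|g\|$, and therefore $|\Pi|\le8\sqrt j\,\delta$. ∎

**Theorem 5.3.** *For all $L,N\ge1$, there is a deterministic method with $L-1$ inner steps and $N-1$ outer steps whose relative error is at most*

$$2\rho^N+32N^{3/2}\tau^L \tag{5.2}$$

*on every admissible problem for which $C^{-1}A$ and $C^{-1}B$ commute.*

*Proof.* Let $P_j$ be the Chebyshev polynomial of degree $j$ for $[1,\kappa]$, normalized by $P_j(0)=1$, so that $|P_j|\le2\rho^j$ on this interval. Define

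$$\mathcal P(\lambda,y)=P_N(\lambda)+\sum_{j=1}^N\pi_j(y)\big(P_{j-1}(\lambda)-P_j(\lambda)\big).$$

By Lemma 5.2, $|\mathcal P|$ is at most (5.2) on $[1,\kappa]\times[1,\nu]$. Since $y^j$ divides $1-\pi_j$, and $P_{j-1}-P_j$ is a combination of $\lambda,\dots,\lambda^j$, we may write

$$1-\mathcal P=\sum_{j=1}^N(1-\pi_j)(P_{j-1}-P_j)=\sum_{i=1}^N(\lambda y)^i\,\phi_i(y)$$

with polynomials $\phi_i$ of degree less than $L$. The method returns

$$\mathbf x=\sum_{i=1}^N(C^{-1}A)^{i-1}\phi_i(C^{-1}B)\,C^{-1}\mathbf b.$$

All the vectors $\phi_i(C^{-1}B)C^{-1}\mathbf b$ lie in one Krylov space, built with $L-1$ inner steps. Horner's rule then uses $N-1$ outer steps.

The matrices $C^{-1}B$ and $C^{-1}A$ have a common $A$-orthogonal eigenbasis, with eigenvalues $y\in[1,\nu]$ and $\lambda y$, where $\lambda\in[1,\kappa]$. In this basis, each component of $\mathbf u-\mathbf x$ is $\mathcal P(\lambda,y)$ times the corresponding component of $\mathbf u$. ∎

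Taking $L=\lfloor mN\rfloor-N$, we obtain the factor $\rho$ of exact preconditioning as soon as $m\ge1+\ln\rho/\ln\tau$, which is about $1+\sqrt\nu$ for large $\kappa$. For such $m$ and large $N$, the hard problems of section 4 are necessarily noncommuting. We make no claim about the numerical stability of this last method.

## 6. Conclusions

For fixed $\kappa$ and $\nu$ and large $m$, the least possible excess of the worst-case outer convergence factor over $\rho$ is of order $\sigma^m$ for deterministic methods and of order $\sigma^{2m}$ for randomized ones. For commuting preconditioned matrices there is no excess. A preconditioner that varies on purpose can thus outperform every deterministic scheme of the same cost. Randomness with prescribed inner iteration counts cannot.

The factor of two concerns the inner work needed for a nearly ideal outer rate. It is not a factor of two in total time, and it matters only when outer steps are much more expensive than inner ones. Algorithm 2.1 also requires spectral bounds, which flexible CG does not. We have not determined $\rho_{\rm ran}(m)$ exactly, nor the smallest $m$ at which randomization helps.
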